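\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}

\begin{document}
\title{Sharp Bounds with a Mismeasured Endogenous Treatment:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of \citet{ura} that characterizes the sharp identified set for the local average treatment effect when a binary treatment is endogenous and misclassified.
The proof consists of one identity and one construction.
The identity bounds the share of compliers from below by a total variation distance.
The construction attains every share between that distance and one, by assigning a fraction of the overlap of the two observed densities to never-takers.
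The argument also covers covariates, repeated measurements, and measurement error that depends on the instrument.
It shows in addition that the bounds remain sharp under one-sided noncompliance.
\begin{description}
\item Keywords: Local average treatment effect; Misclassification; Partial identification; Total variation distance; Coupling
\end{description}
\end{abstract}

\section{Introduction}\label{sec:intro}
People choose their own treatments, and they do not always report their choices correctly.
Schooling and pension plan participation are familiar cases.
With a valid binary instrument, the local average treatment effect equals the intent-to-treat effect divided by the share of compliers \citep{ia}, but misreporting hides the denominator.
\citet[Theorem 4]{ura} determines exactly what can still be learned.\footnote{All result numbers and descriptions of proofs in \citet{ura} refer to the version of May 2017, arXiv:1511.04162.}
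The identified set runs from the intent-to-treat effect to the same effect divided by a total variation distance, namely the distance between the distributions of the outcome and the reported treatment in the two instrument groups.

Most of the original proof is devoted to sharpness.
It builds one data generating process for each endpoint and a third for the case of zero distance.
It checks each of them against the data, calculates the local average treatment effect under each, and then fills in the interval by a mixture argument.

I give a proof with a single construction and no calculation of a treatment effect under it.
Two observations make this possible.
First, the intent-to-treat effect is fixed by the data, so it is enough to produce a model with a prescribed share of compliers.
Second, if the treatment changes neither the outcome nor the report of any noncomplier, then the data look exactly as they would under full compliance.
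The task is therefore only to write the two observed densities as a common part plus a remainder, and any fraction of their minimum will serve as the common part.

The proof is self-contained and uses the assumptions of the original theorem.
The outcome may be discrete, continuous or mixed, and the measurement error may be endogenous.
The original proof is written so as to allow covariates and repeated measurements, and I recover that generality as well.

Section \ref{sec:example} illustrates the idea and Section \ref{sec:lit} discusses earlier work.
Section \ref{sec:model} sets out the model.
Section \ref{sec:id} states the theorem, the two lemmas behind it, and the extensions.
Section \ref{sec:concl} offers closing remarks, and the Appendix contains all the proofs.

\subsection{An example with a binary outcome}\label{sec:example}
Suppose that the outcome $Y$ and the reported treatment $T$ have the following percentage frequencies given the instrument $Z$.
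\begin{center}
\begin{tabular}{l|cccc|c}
\hline
$(Y,T)$ & $(0,0)$ & $(1,0)$ & $(0,1)$ & $(1,1)$ & total\\
\hline
$Z=0$ & 40 & 30 & 20 & 10 & 100\\
$Z=1$ & 20 & 20 & 10 & 50 & 100\\
\hline
minimum & 20 & 20 & 10 & 10 & 60\\
\hline
\end{tabular}
\end{center}
Noncompliers contribute equally to the first two rows, so they are at most 60\% of the population.
Conversely, any fraction of the last row can be declared to be never-takers, and what remains of the first two rows then describes the compliers without and with treatment.
The share of compliers can thus be any number in $[0.4,1]$.
The intent-to-treat effect is $0.3$, and the identified set is $[0.3,0.75]$.

\subsection{Literature review}\label{sec:lit}
The theorem and its three extensions are due to \citet{ura}, as is the strategy of bounding the share of compliers by a total variation distance.
His proof is the closest to the one given here, and I know of no simpler proof in the literature.
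The two extreme members of the family constructed below give the compliers the same marginal distributions as his two endpoint models.
Section \ref{sec:compare} compares the arguments.

Later papers obtain bounds in related models.
\citet{tz} allow for discrete instruments.
\citet{jd} derive sharp bounds for binary outcomes under nondifferential error.
\citet{bka} impose a more restrictive model of misreporting and obtain a tighter set, which they express as the intent-to-treat effect divided by an interval of complier shares.

The tools I use are classical.
The identity behind Lemma \ref{lem:nec} is the calculation of \citet{ia}, applied to a function of the outcome and the report.
Splitting two densities into their minimum and two remainders is the usual construction of a maximal coupling \citep{lindvall}, and Lemma \ref{lem:suf} uses it with the minimum scaled down.
\citet{kitagawa} builds potential outcome distributions from observed densities when the treatment is correctly measured.
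The total variation distance appears as a bound on the share of individuals affected by a treatment in \citet{borusyak}; see also \citet{kr}.
The contribution of this paper is to reduce the whole theorem to the identity and the splitting, both of which are derived below.

\section{Framework with a misclassified treatment}\label{sec:model}
The model is that of \citet{ura}.
There is an instrument $Z\in\{0,1\}$, an unobserved true treatment $T^\ast\in\{0,1\}$, a real outcome $Y$, and a measured treatment $T\in\{0,1\}$.
Let $T^\ast_z$ be the true treatment that would be taken under $Z=z$, and let $Y_t$ and $T_t$ be the outcome and the measurement that would result from $T^\ast=t$.
The outcome and the measurement enter the model in the same way, so I write $X=(Y,T)$ and $X_t=(Y_t,T_t)$.
The data $(X,Z)$ are given by
\[
T^\ast=T^\ast_Z,\qquad X=X_{T^\ast}.
\]

\begin{assumption}\label{as:main}
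(i) $Z\perp(X_t,T^\ast_0,T^\ast_1)$ for $t=0$ and for $t=1$.
(ii) $T^\ast_0\leq T^\ast_1$ with probability one.
(iii) Both values of $Z$ have positive probability.
\end{assumption}

Let $P$ denote the distribution of $(X,Z)$.
Throughout, $P$ satisfies (iii), $Y$ has a finite mean, and the distribution of $Y$ is dominated by a given $\sigma$-finite measure $\mu_Y$.
A distribution $P^\ast$ of $(X_0,X_1,T^\ast_0,T^\ast_1,Z)$ is \emph{compatible} with $P$ if it satisfies Assumption \ref{as:main} and induces $P$.
The complier indicator, the share of compliers, and the local average treatment effect are
\[
C=1\{T^\ast_0<T^\ast_1\},\qquad p=P^\ast(C=1),\qquad \theta=E_{P^\ast}[Y_1-Y_0\mid C=1].
\]
The parameter space $\Theta$ consists of the differences between the finite means of two distributions dominated by $\mu_Y$.
The identified set $\Theta_I(P)$ consists of the values $\theta\in\Theta$ that arise from a compatible $P^\ast$.

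Assumption \ref{as:main} permits $p=0$.
In that case $\theta$ conditions on a null event, and every element of $\Theta$ is admitted as its value.
This is the convention of \citet{ura}, and the alternative is discussed after Theorem \ref{thm:main}.

\section{Identified set for the local average treatment effect}\label{sec:id}
Write $\Delta E_P[\,\cdot\mid Z]=E_P[\,\cdot\mid Z=1]-E_P[\,\cdot\mid Z=0]$, and let $f_z$ be the density of $X$ given $Z=z$ with respect to a $\sigma$-finite measure $\mu$.
The intent-to-treat effect and the total variation distance are
\[
\delta=\Delta E_P[Y\mid Z],\qquad \tau=TV_X=\frac12\int|f_1-f_0|\,d\mu .
\]
The function $f_1-f_0$ integrates to zero and its positive part is $f_1-\min\{f_0,f_1\}$, so
\begin{equation}\label{eq:tv}
\tau=\int_{\{f_1>f_0\}}(f_1-f_0)\,d\mu=1-\int\min\{f_0,f_1\}\,d\mu .
\end{equation}

The first lemma records two restrictions that the data place on the model.

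\begin{lemma}\label{lem:nec}
Every $P^\ast$ compatible with $P$ satisfies $p\theta=\delta$ and $p\geq\tau$.
\end{lemma}

The second lemma shows that the data say nothing more about the share of compliers.

\begin{lemma}\label{lem:suf}
For every $p\in[\tau,1]$, some $P^\ast$ compatible with $P$ has complier share $p$ and $\theta\in\Theta$.
\end{lemma}

Dividing $\delta$ by the attainable shares gives the theorem.

\begin{theorem}[\citealp{ura}, Theorem 4]\label{thm:main}
Under Assumption \ref{as:main}, for every data distribution $P$,
\begin{equation}\label{eq:set}
\Theta_I(P)=
\begin{cases}
\Theta&\text{if }\tau=0,\\
[\delta,\ \delta/\tau]&\text{if }\tau>0\text{ and }\delta>0,\\
\{0\}&\text{if }\tau>0\text{ and }\delta=0,\\
[\delta/\tau,\ \delta]&\text{if }\tau>0\text{ and }\delta<0.
\end{cases}
\end{equation}
\end{theorem}

Only the first line of (\ref{eq:set}) depends on the convention for $p=0$.
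If models without compliers are excluded, the two lemmas give $\{0\}$ in that line, because $\tau=0$ implies $\delta=0$.

The models constructed for Lemma \ref{lem:suf} have $T^\ast_0=0$, and their instrument is independent of the entire vector $(X_0,X_1,T^\ast_0,T^\ast_1)$.
Hence the identified set is unchanged if one adds one-sided noncompliance, joint independence, or both to Assumption \ref{as:main}.

\subsection{Comparison with the original proof}\label{sec:compare}
Three parts of the sharpness argument in \citet[Appendix B]{ura} are no longer needed.

First, his model for the endpoint $\delta/\tau$ introduces an auxiliary variable based on the sign of $f_1-f_0$.
It uses that variable to define three compliance types and four conditional distributions, which are then recombined to recover the data.
Here all noncompliers are never-takers with $X_0=X_1$.
As a result $X=X_Z$, and recovering the data amounts to the equation $(f_z-m)+m=f_z$ for the common part $m$.

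Second, he evaluates $\theta$ by integration under each constructed model.
Here Lemma \ref{lem:nec} supplies the value, since it applies to every compatible model.

Third, he treats the interior of the interval by a mixture lemma and the case $\tau=0$ by a separate model.\footnote{The mixture lemma, his Lemma 20, states that $\theta$ is linear in the mixing weight. With weight $w$ on the model with full compliance, the value is in fact $\delta/(w+(1-w)\tau)$. This covers the same interval, so his theorem is not affected.}
Here these cases and both endpoints belong to one family.

\subsection{Instrument that is exogenous given covariates}
Suppose that the data also include covariates $V$.
Compatibility and the identified set are now defined with the following assumption in place of Assumption \ref{as:main}.

\begin{assumption}\label{as:cov}
(i) $Z\perp(X_t,T^\ast_0,T^\ast_1)\mid V$ for $t=0$ and for $t=1$.
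(ii) $T^\ast_0\leq T^\ast_1$ with probability one.
(iii) $0<P(Z=1\mid V)<1$ with probability one.
\end{assumption}

Let $f_z(x\mid v)$ be the jointly measurable density of $X$ given $(Z,V)=(z,v)$, and let $\tau(v)$ be the total variation distance between $f_0(\cdot\mid v)$ and $f_1(\cdot\mid v)$.
The requirement of a finite mean becomes $E_P[E_P[|Y|\mid Z=z,V]]<\infty$ for $z=0,1$.

\begin{theorem}[\citealp{ura}, Theorem 7]\label{thm:cov}
Under Assumption \ref{as:cov}, formula (\ref{eq:set}) holds with $\delta=E_P[\Delta E_P[Y\mid Z,V]]$ and $\tau=E_P[\tau(V)]$.\footnote{For $\delta<0$, the original statement prints the unconditional distance in the denominator. The version here agrees with his Theorem 17, from which he derives that statement.}
\end{theorem}

\subsection{Repeated measurements}
Let $R=R_{T^\ast}$ be a further measurement, or any other observed variable that responds to the true treatment.
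It can simply be included in $X$.

\begin{theorem}[\citealp{ura}, Theorems 9 and 17]\label{thm:rep}
Theorems \ref{thm:main} and \ref{thm:cov} remain true when $X=(R,Y,T)$ and $X_t=(R_t,Y_t,T_t)$ are used in the assumptions and in the definition of $\tau$.
\end{theorem}

\subsection{Measurement error that depends on the instrument}
If the instrument may be related to the reporting behavior, then $T$ is left out of $X$.

\begin{theorem}[\citealp{ura}, Theorem 11]\label{thm:dep}
Weaken Assumption \ref{as:main} (i) to $Z\perp(Y_t,T^\ast_0,T^\ast_1)$ for $t=0$ and for $t=1$.
Then, for every distribution $P$ of $(Y,T,Z)$, formula (\ref{eq:set}) holds with $\tau=TV_Y$.
\end{theorem}

\section{Conclusion}\label{sec:concl}
This paper has rederived the sharp bounds of \citet{ura} from a description of the possible shares of compliers.
Noncompliers must fit inside the overlap of the two observed distributions, and they can occupy any fraction of it.
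The construction relies on the freedom to let the measurement error depend on outcomes and compliance types.
Models that restrict this dependence, such as those with nondifferential error, require their own sharpness arguments.

\appendix
\section*{Appendix: Proofs}

\subsection*{Proof of Lemma \ref{lem:nec}}
Let $g(X)$ be integrable.
On $\{Z=z\}$, $g(X)=g(X_1)T^\ast_z+g(X_0)(1-T^\ast_z)$.
Each summand is independent of $Z$ by Assumption \ref{as:main} (i), so
\begin{equation}\label{eq:level}
E_P[g(X)\mid Z=z]=E_{P^\ast}[g(X_1)T^\ast_z]+E_{P^\ast}[g(X_0)(1-T^\ast_z)].
\end{equation}
The same equation for $|g|$ shows that both summands are integrable.
Since $T^\ast_1-T^\ast_0=C$ by Assumption \ref{as:main} (ii),
\begin{equation}\label{eq:diff}
\Delta E_P[g(X)\mid Z]=E_{P^\ast}[(g(X_1)-g(X_0))\,C].
\end{equation}
For $g(X)=Y$, this reads $\delta=p\theta$.
For $g=1\{f_1>f_0\}$, the left side is $\tau$ by (\ref{eq:tv}) and the right side is at most $p$. \qed

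\subsection*{Proof of Lemma \ref{lem:suf}}
Write $p=1-\lambda(1-\tau)$ with $\lambda\in[0,1]$, and put
\[
m=\lambda\min\{f_0,f_1\}.
\]
By (\ref{eq:tv}), the nonnegative functions $m$ and $f_z-m$ have integrals $1-p$ and $p$.
Draw $C$ from the Bernoulli distribution with mean $p$, and then draw $(X_0,X_1)$ as follows, omitting a case if it has probability zero.
\begin{itemize}
\item If $C=0$, draw a single point from the density $m/(1-p)$ and let both $X_0$ and $X_1$ equal it.
\item If $C=1$, draw $X_0$ and $X_1$ independently from the densities $(f_0-m)/p$ and $(f_1-m)/p$.
\end{itemize}
Set $T^\ast_z=zC$, and draw $Z$ from its distribution under $P$, independently of $(C,X_0,X_1)$.
Then Assumption \ref{as:main} holds and $C$ is the complier indicator.
Moreover $X=X_{ZC}=X_Z$, because $X_0=X_1$ when $C=0$.
The density of $X$ given $Z=z$ is therefore $(f_z-m)+m=f_z$, so the model induces $P$.

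Finally, $P^\ast(Y_z\in\cdot\,,C=1)\leq P(Y\in\cdot\mid Z=z)$.
When $p>0$, the distribution of each $Y_z$ among compliers is thus dominated by $\mu_Y$ and has a finite mean, so $\theta\in\Theta$.
When $p=0$, this holds by convention. \qed

\subsection*{Proof of Theorem \ref{thm:main}}
If $\tau>0$, Lemmas \ref{lem:nec} and \ref{lem:suf} give $\Theta_I(P)=\{\delta/p:\tau\leq p\leq1\}$, which is the set in (\ref{eq:set}).
If $\tau=0$, Lemma \ref{lem:suf} gives a compatible model with $p=0$, so $\Theta_I(P)=\Theta$. \qed

\subsection*{Proof of Theorem \ref{thm:cov}}
It suffices to establish the two lemmas for the new $\delta$ and $\tau$.
Under Assumption \ref{as:cov}, the derivation of (\ref{eq:level}) and (\ref{eq:diff}) holds conditionally on $V$, and $g$ may depend on $V$.
Averaging over $V$ gives
\[
E_P[\Delta E_P[g(X,V)\mid Z,V]]=E_{P^\ast}[(g(X_1,V)-g(X_0,V))\,C]
\]
whenever $E_P[E_P[|g(X,V)|\mid Z=z,V]]<\infty$ for $z=0,1$.
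The choices $g(X,V)=Y$ and $g(x,v)=1\{f_1(x\mid v)>f_0(x\mid v)\}$ yield $\delta=p\theta$ and $\tau\leq p$.

Conversely, let $p=1-\lambda(1-\tau)$ with $\lambda\in[0,1]$, and draw $(Z,V)$ according to $P$.
Given $(Z,V)=(z,v)$, draw $(C,X_0,X_1)$ as in the proof of Lemma \ref{lem:suf} from the densities $f_0(\cdot\mid v)$ and $f_1(\cdot\mid v)$, using the same $\lambda$ for all $v$.
Set $(T^\ast_0,T^\ast_1)=(0,C)$.
This conditional distribution is measurable in $v$ by Fubini's theorem and does not depend on $z$, so Assumption \ref{as:cov} holds.
As before, $X=X_Z$ has conditional density $f_z(\cdot\mid v)$, so the model induces $P$.
Its share of compliers is $E_P[1-\lambda(1-\tau(V))]=p$.
The inequality $P^\ast(Y_z\in\cdot\,,C=1)\leq E_P[P(Y\in\cdot\mid Z=z,V)]$ gives $\theta\in\Theta$, since its right side has a finite mean and is dominated by $\mu_Y$ under Assumption \ref{as:cov} (iii). \qed

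\subsection*{Proofs of Theorems \ref{thm:rep} and \ref{thm:dep}}
The preceding proofs use nothing about $X$ except that $Y$ is one of its coordinates.
Taking $X=(R,Y,T)$ proves Theorem \ref{thm:rep}.

For Theorem \ref{thm:dep}, take $X=Y$.
Lemma \ref{lem:nec} applies as it stands, and Lemma \ref{lem:suf} gives models that reproduce the distribution of $(Y,Z)$.
In each of them, draw $T$ from its conditional distribution given $(Y,Z)$ under $P$, and set $T_0=T_1=T$.
This reproduces $P$ without changing $p$ or $\theta$, and the weakened assumption does not restrict $(T_0,T_1)$.
The proof of Theorem \ref{thm:main} now applies. \qed

\end{document}
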